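# Private and Personalized Frequency Estimation without Cluster Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study personalized frequency estimation in the mixture-of-Dirichlets model of Setlur, Feldman and Talwar. Each user belongs to one of $K$ latent clusters, has a distribution over $d$ tokens drawn from a Dirichlet around the cluster center, and observes $m$ tokens. The existing guarantee for learning the clusters needs separated centers and a good initialization. We remove both requirements, assuming that the concentration parameter $\alpha$ is known and that every cluster has weight at least $w$.

When $m=O(\alpha)$, our protocol comes within $\eta$ in KL risk of the Bayes estimator that knows the population and sees $m-1$ of the user's tokens. For every $\alpha$, it comes within $2\log K/m+\eta$ of an oracle that knows the user's own center. Each user sends one $\varepsilon$-locally private bit. The running time and number of users are polynomial in $d,m,1/w,1/\eta$ and $1/\varepsilon$. The main step estimates statistics of two independent users from the same cluster, although no such pair is ever identified.

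## 1 Introduction

A user with little data can predict their next word better by borrowing from similar users. Setlur, Feldman and Talwar [1] formalized this with a population of $K$ clusters, in which each user's token distribution is drawn from $\mathrm{Dir}(\alpha P_c)$ around a center $P_c$. They showed that finetuning the center is Bayes optimal when the center is known.

For unknown centers, they regard the posterior as intractable and use a private version of Lloyd's algorithm. Their convergence theorem concerns its non-private version, and assumes separated centers and an accurate start. Their private initialization uses centrally collected data. We ask whether an efficient, private, federated protocol can reach the Bayes risk for arbitrary centers.

**Formal guarantees.** Suppose that $\alpha$ is known and every cluster has weight at least $w$. When $m=O(\alpha)$, we learn the law of a user's $m$ tokens in polynomial time. This gives risk within $\eta$ of the Bayes estimator based on $m-1$ tokens (Theorem 3.6). The condition $m=O(\alpha)$ describes the regime where finetuning places constant weight on the center. For every $\alpha$, we lose at most $2\log K/m+\eta$ against an oracle that is told the user's center (Corollary 3.7). For balanced clusters, the costs are polynomial in $K$.

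**Statistical heterogeneity.** The obstacle is variation within a cluster. Moment methods benefit from two observations that are independent given the cluster, because their cross moments form a positive semidefinite matrix of rank at most $K$. Two halves of a user's data lack this property, since they share the user's own distribution. The direct unbiased correction can have size $\exp(\Theta(m^2/\alpha))$, which is exponential when $m$ is comparable to $\alpha$.

We instead apply a one-parameter family of random transformations to the second half of the data. At one parameter value, the output would be a fresh user from the same cluster. The transformation is not a valid random map at that value, but we can extrapolate to it from values where it is. A coarse model of the population makes the extrapolation stable. The simulated pairs then give an accurate model, which supplies the coarse model for the next stage.

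**Privacy.** The algorithm uses data only through averages of bounded functions, and this includes its initialization. It therefore runs under user-level local privacy, with no data at the server.

## 2 Problem definition

We write $\|\cdot\|_1$ for the $\ell_1$ norm and $|\cdot|$ for the Euclidean norm. The Hellinger distance is defined by $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. The symbols $\lesssim$ and $C$ hide absolute constants. Running times count operations on real numbers.

**Setup.** There are $K$ clusters, with weights $w_c\ge w$ and arbitrary centers $P_c\in\Delta([d])$. Each of $n$ users independently draws a cluster $c$, a distribution $Q\sim\mathrm{Dir}(\alpha P_c)$, and a *record* $x_1,\dots,x_m$ of i.i.d. tokens from $Q$. The algorithm knows $\alpha$ and $w$. Where it uses $K$, the upper bound $\lfloor1/w\rfloor$ suffices.

**Goal.** Each user outputs an estimate $\tilde Q$, with risk $\mathcal R(\tilde Q)=\mathbb E\,\mathrm{KL}(Q\|\tilde Q)$. We compare with
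$$Q^{\rm Bayes}=\mathbb E[Q\mid x_{<m}],\qquad Q^{\rm ctr}=\mathbb E[Q\mid c,x_{\le m}]=\frac{\alpha P_c+\sum_{j\le m}\delta_{x_j}}{\alpha+m}.$$
The first is the optimal estimator from $m-1$ tokens when the population is known. We withhold one token because the data show only the law of $m$ tokens. The second is the finetuned estimator of [1] applied to the true center.

**Definition 2.1 (Privacy).** A protocol is $\varepsilon$-locally private if replacing a user's record changes the probability of that user's messages by a factor of at most $e^\varepsilon$. It is $\varepsilon$-jointly differentially private [2] if the same holds for the joint output of all other users.

**Definition 2.2 (Queries).** A *query* is a possibly randomized function from a record to $[-1,1]$. Answering it to accuracy $\gamma$ means estimating its population mean within $\gamma$.

## 3 Private algorithm for arbitrary cluster centers

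We first describe a learner that is given pairs from the same cluster. We then simulate the pairs, and finally add privacy.

### 3.1 Learning from pairs

Let $F=\sum_cw_cG_c$, where each $G_c$ is a product distribution on $\mathcal A^D$ and $|\mathcal A|=A$. Write $F_i$ for the marginal on the first $i$ coordinates. A *pair query* asks for
$$\sum_cw_c\,\mathbb E_{Y,Y'\sim G_c}\,\phi(Y,Y'),$$
where $Y,Y'$ are independent and $|\phi|\le1$. Our simulation of these queries will need the following advice.

**Definition 3.1 (Good list).** A list of fully supported product distributions on $\mathcal A^i$ is *good* if, for every $c$, some member $\rho$ satisfies
$$\mathbb E_\rho\big[(G_c/\rho)^4\big]\le Z:=4(4/w)^4A^3,$$
where $G_c$ is restricted to the first $i$ coordinates.

Fix a failure parameter $\eta_0$ and put $L=\lceil4(4/w)^4\log(DK/\eta_0)\rceil$.

**Algorithm 1 (PairLearn).** For $i=1,\dots,D$:

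1. *References.* For $j<i$, let $q_j(\cdot\mid y_{<j})$ be the normalized positive part of $\hat F_j(y_{<j},\cdot)$, taken uniform if that part is zero. Set $\tilde q_j=(1-\frac1{2D})q_j+\frac1{2DA}$. Sample $y_{<i}$ from these conditionals. Record the product $\rho$ with $\rho_j=\tilde q_j(\cdot\mid y_{<j})$ for $j<i$ and $\rho_i$ uniform. Repeat $L$ times.
2. *Features.* For each recorded $\rho$, start from $f_0=1$. For $t=1,\dots,i$, put
$$u_t(y)=f_{t-1}(y_{<t})\otimes e_{y_t}/\sqrt{\rho_t(y_t)},\qquad \bar u_t=u_t\mathbf 1\{|u_t|\le B\},$$
where $B$ is a polynomially large threshold. Estimate the symmetric matrix $\mathbb E[\bar u_t(Y)\bar u_t(Y')^\top]$ by pair queries. Let $U$ hold its top $K$ eigenvectors, or all of them if there are fewer. Set $f_t=U^\top u_t$.
3. *Fit.* Use Lemma B.3 to fit $\hat F_i$ in the span of the entries of the vectors $\rho f_i$.

**Proposition 3.2 (Learning from pairs).** *Let $\delta_0\in(0,1)$. Suppose that at each stage, whenever the list is good, pair queries on the first $i$ coordinates are answered to a sufficiently small accuracy $1/\mathrm{poly}(D,A,L,1/\delta_0)$. Then Algorithm 1 runs in polynomial time, and the following holds with probability $1-O(\eta_0)$. All its lists are good, and for every $c$ the last list has a member $\rho$ with*
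$$\|G_c-\rho\langle\theta,f_D\rangle\|_1\le\delta_0\quad\text{for some }|\theta|\le Z^{1/4}.$$

Neither $L$ nor $Z$ depends on $\delta_0$. Each stage can therefore reach its target accuracy from a coarse list, and errors do not compound.

### 3.2 Simulating a second user from the same cluster

Let $N(b;M)$ be the measure on $\mathbb N$ with generating function $(1+M(1-s))^{-b}$. For $b,M\ge0$ it is the negative binomial law with mean $bM$. We also use it with complex parameters. Fix
$$M=\min\{1,m/\alpha\}/512,$$
write $N(b)=N(b;M)$, and put $a_v=\alpha P_c[v]$.

A user draws $V\sim\mathrm{Gamma}(\alpha,1)$ and then, independently given $V$, draws $n_1\sim\mathrm{Poi}(MV)$ and $n_2\sim\mathrm{Poi}(M(1+M)V)$. Let $X$ count the first $n_1$ tokens and $X^+$ the next $n_2$. If the record is imagined to continue indefinitely, then given $c$,
$$X\sim\bigotimes_vN(a_v),\qquad X^+\mid X\sim\bigotimes_vN(a_v+X_v).\tag{1}$$
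Moreover, $\Pr(n_1+n_2\ge m)\le e^{-m/2}$ (Lemma B.1). Our task is to remove $X_v$ from the second parameter.

Three operations can be applied to a draw from $N(b)$ without knowing $b$. For $z\in[0,1]$ and $b'\ge0$, we can *add* noise to get $N(b+b')$, *thin* to get $N(b;zM)$, or *shrink* to get $N(zb)$. Lemma B.1 constructs them.

Let $\beta$ be a small absolute constant with $1/\beta$ an integer. Consider one coordinate, with unknown parameter $a$, observed count $y=X_v$, and a guess $\nu>0$ for $a$. Put
$$\bar\nu=\min\{1,\nu\},\qquad z=2^{-\zeta},\qquad\Lambda=\frac{e^{6\beta y}}{\beta\bar\nu},\qquad\lambda=\Lambda^{-\zeta}.$$

**Algorithm 2 (Refresh, for $\zeta\in[1,2]$).** Shrink $X_v^+$ by $\beta$. Then:

- If $y=0$, return the result.
- If $1\le y\le\nu$, shrink by $z$ and add $N(\beta(\nu-z(\nu+y)))$.
- If $y>\nu$, then with probability $\lambda$ add $N(\beta(\zeta-1)y)$ and thin by $z$. Otherwise return an independent draw from $[N(\beta\nu)-\lambda N(\beta(\nu+\zeta y);zM)]/(1-\lambda)$.

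The output law is
$$\mu_\zeta=\begin{cases}N(\beta a),&y=0,\\ N(\beta(\nu+z(a-\nu))),&1\le y\le\nu,\\ N(\beta\nu)+\lambda\big[N(\beta(a+\zeta y);zM)-N(\beta(\nu+\zeta y);zM)\big],&y>\nu.\end{cases}\tag{2}$$
These formulas extend analytically to the disk $\Omega=\{|\zeta-3/2|\le25/16\}$. In every case $\mu_0=N(\beta a)$, whatever $y$ and $\nu$ are. Thus $\zeta=0$ corresponds to an independent user.

Extrapolation to zero is stable if the complex measures have small norm. Define
$$W(a,\nu,y)=\sup_{\zeta\in\Omega}\|\mu_\zeta\|_1,\qquad g(a,b)=M(\sqrt a-\sqrt b)^2.$$

**Lemma 3.3 (Cost of one coordinate).** *Algorithm 2 is well defined. Write $g=g(a,\nu)$. Then $W=1$ if $y=0$, and $W\le e^{C\beta g}$ if $1\le y\le\nu$. If $y>\nu$, then*
$$W\le1+C\beta^{7/8}\,g\,e^{C\beta(g+y)}\,\bar\nu^{-1/8}.$$

The costs multiply over $d$ coordinates, so even a constant factor per coordinate is too much. The next lemma chooses the guess so that a poor reference loses in likelihood what it adds in cost.

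**Lemma 3.4 (Choosing the guess).** *Let $\beta$ be a sufficiently small absolute constant. From any distribution $\rho$ on $\{0,\dots,m\}$, one can compute in polynomial time a rule $\nu_\rho(y)$ such that, for every $a\in[0,\alpha]$,*
$$\sum_y\sqrt{\rho(y)\,N(a)(y)}\;W(a,\nu_\rho(y),y)^2\le1+\frac1d.$$

**Theorem 3.5 (Pairs from single records).** *Let $G_c=\bigotimes_vN(\beta\alpha P_c[v])$, with counts capped at $m$. Suppose we have a good list of length $L$ for the first $i$ coordinates, and $m\ge C\log(LZ/\gamma)$. Then a pair query on these coordinates can be answered to accuracy $\gamma$ using $O(\log(LZ/\gamma))$ ordinary queries of accuracy $(\gamma/(LZ))^{O(1)}$. The additional computation is polynomial.*

### 3.3 Answering queries with user-level privacy

Assign a fresh batch of users to each query. A user whose query value is $\phi$ sends a random sign with mean $\phi\tanh(\varepsilon/2)$. Changing the record changes the probability of either sign by a factor of at most $e^\varepsilon$. For $\varepsilon\le1$, Hoeffding's inequality shows that $O(\varepsilon^{-2}\gamma^{-2}\log(1/\delta))$ users give accuracy $\gamma$ with probability $1-\delta$. This is the standard simulation of statistical queries [3].

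Each user's final estimate depends only on their record and the public transcript. The protocol is therefore also $\varepsilon$-jointly differentially private. Privacy holds for all inputs, whether or not the model is correct.

### 3.4 Putting it all together

We run Algorithm 1 on simulated pairs, use its features to fit the law of a whole record, and publish the fit. Each user conditions it on their own tokens. We do this separately on two halves of the users, and each half uses the other half's fit.

**Theorem 3.6 (End-to-end guarantee).** *Fix $C_0\ge1$, and let $\varepsilon,\eta\in(0,1)$. Suppose that $\alpha$ is known, all weights are at least $w$, and $m-1\le C_0\alpha$. There is an $\varepsilon$-locally private protocol, with one bit per user, that needs $\mathrm{poly}(d,m,1/w,1/\eta)/\varepsilon^2$ users and time and has the following guarantees for arbitrary centers.*

1. *With probability at least $1-\eta$, it outputs an efficiently evaluable function within $\eta$ in $\ell_1$ of the law of a record.*
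2. *Every user obtains an estimate with $\mathcal R(\tilde Q)\le\mathcal R(Q^{\rm Bayes})+\eta$.*

*The polynomial depends only on $C_0$.*

**Corollary 3.7 (Every concentration).** *For every known $\alpha>0$ and every $m$, if all weights are at least $w$, a protocol with the same privacy and polynomial costs achieves*
$$\mathcal R(\tilde Q)\le\mathcal R(Q^{\rm ctr})+\frac{2\log K}{m}+\eta.$$

## 4 Related work

**Private and personalized federated learning.** The model and the finetuning rule come from [1]. Convergence guarantees for iterative clustering assume separation and a suitable start [1, 4]. The private federated $k$-means analysis in [5] assumes separated Gaussian components and server-side data. Scott and Cahill [6] fit mixtures of Dirichlet-multinomials to federated data by iterative likelihood maximization.

**Learning mixtures without separation.** The algorithms of [7] for multinomial mixtures and [8, 9] for product mixtures are at least exponential in $K$. General product mixtures also have superpolynomial statistical query lower bounds, even with equal weights (see [9]). The product form in (1) is therefore not sufficient for our purpose.

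Step 2 of Algorithm 1 adapts the iterated projections of Liu and Li [10] and Diakonikolas and Kane [11]. The latter obtain polynomial-time density estimation for spherical Gaussian mixtures whose means lie in a ball of radius $O(\sqrt{\log K})$. Proposition 3.2 is a tool in this line of work. Our main contribution is Theorem 3.5 and its use to handle variation within clusters.

**Splitting and extrapolation.** Data thinning [12] splits a negative binomial observation into independent parts when its shape parameter is known. Here the shape is the unknown. Extrapolating from realizable noise levels to an unrealizable one goes back at least to SIMEX [13], and complex analysis controls related inversions in population recovery [14]. Our use of square-root likelihood ratios follows the standard analysis of selection by likelihood [15].

## 5 Conclusion

With known concentration and a lower bound on cluster weights, private personalization in a mixture of Dirichlets needs neither separated centers nor a warm start. When $m=O(\alpha)$, a polynomial-time protocol approaches the Bayes risk for $m-1$ tokens. Whether this remains possible for $m\gg\alpha$, or without dependence on the smallest weight, is left open.

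## Appendices

## A Limitations

The polynomials have large degree, and the protocol uses polynomially many rounds. We make no claim about practical performance. The utility guarantees assume that the model is correct, with one known concentration parameter for all clusters.

## B Useful lemmas

For $b\ge0$ and $p=M/(1+M)$, we have $N(b)(j)=(1-p)^b(b)_jp^j/j!$, where $(b)_j$ is the rising factorial.

**Lemma B.1 (Negative binomial facts).**

1. *Equation (1) and the bound following it hold. Adding, thinning and shrinking can be done without knowing $b$.*
2. *For complex $b$, $\|N(b)\|_1\le e^{M(|b|-\mathrm{Re}\,b)}$.*
3. *For $a,b\ge0$, $\min\{1,g(a,b)\}\lesssim H^2(N(a),N(b))\le g(a,b)$.*
4. *For an absolute constant $c_1>0$, $\mathbb E_{y\sim N(a)}e^{c_1g(a,y/M)}\lesssim1$.*

*Proof.* (1) The variables $VQ[v]$ are independent with laws $\mathrm{Gamma}(a_v,1)$. Given them, all counts are independent Poisson variables. Given $X_v$, the variable $VQ[v]$ has shape $a_v+X_v$ and rate $1+M$, which proves (1). Also $\mathbb E2^{n_1+n_2}=(1-M(2+M))^{-\alpha}\le e^{6M\alpha}$, so Markov's inequality gives the tail bound.

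Adding is convolution. Thinning keeps each unit with probability $z$. To shrink, replace each unit by an independent count with generating function
$$\psi(s)=1-\frac{(1+M(1-s))^z-1}{M}.$$
Its coefficients are nonnegative and sum to one, and $(1+M(1-\psi))^{-b}=(1+M(1-s))^{-zb}$.

(2) Let $\tau=\log(1+M)\le M$. The measure $N(b)$ is the image of $\mathrm{Poi}(\tau b)$ under a fixed Markov kernel, which sums counts with generating function $-\log(1-ps)/\tau$. The complex Poisson measure has norm $e^{\tau(|b|-\mathrm{Re}\,b)}$.

(3) The upper bound follows by data processing from the Poisson laws. For the lower bound, the means differ by $\Delta=M|a-b|$, and the variances are at most $2Ma$ and $2Mb$. Cauchy–Schwarz gives $\Delta^2\le2H^2(2M(a+b)+\Delta^2)$. Finally, $\Delta^2/(M(a+b))\ge g(a,b)$.

(4) The generating function gives $\log\mathbb Ee^{t(y-Ma)}\lesssim Mat^2$ for $|t|\le1$. By Chernoff's bound, $\min\{(y-Ma)^2/(Ma),|y-Ma|\}$ has an exponential tail. This quantity is at least $g(a,y/M)=(\sqrt y-\sqrt{Ma})^2$. ∎

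**Lemma B.2 (Extrapolation).** *Let $f$ be continuous on $\Omega$ and analytic inside it. Take $J\ge2$ equally spaced nodes $\zeta_l$ spanning $[3/2-1/64,\,3/2+1/64]$, and let $\omega_l$ be their Lagrange weights at zero. Then*
$$\sum_l|\omega_l|\le(128e)^J,\qquad\Big|f(0)-\sum_l\omega_lf(\zeta_l)\Big|\le25\,(97/99)^J\sup_\Omega|f|.$$

*Proof.* For $0\le l<J$, we have $|\omega_l|\le(64(J-1))^{J-1}/(l!\,(J-1-l)!)$. Summing gives the first bound. Hermite's formula writes the error as
$$\frac1{2\pi i}\oint_{\partial\Omega}\frac{f(\zeta)}{\zeta}\prod_l\frac{-\zeta_l}{\zeta-\zeta_l}\,d\zeta.$$
On the contour, $|\zeta|\ge1/16$ and each factor of the product has modulus at most $97/99$. ∎

**Lemma B.3 (Fitting in a known span).** *Let $R$ be a distribution on a finite set that we can sample and evaluate. Let $\varphi=(\varphi_1,\dots,\varphi_J)$ be evaluable signed measures with $\sum\varphi_l^2/R\le\Gamma^2$, where $\Gamma\ge1$. Let $\delta\in(0,1)$. Suppose a distribution $F$ satisfies $\|F-\langle\theta,\varphi\rangle\|_1\le\delta'$ for some $|\theta|\le\Gamma$, where $\delta'=\delta^3/(CJ\Gamma^4)$. Then queries to $F$ of inverse polynomial accuracy give, in polynomial time and with high probability, a vector $\hat\theta$ with $\|F-\langle\hat\theta,\varphi\rangle\|_1\le\delta$.*

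*Proof.* Put $u=\varphi/R$, $B=8J\Gamma^3/\delta$ and $\bar u=u\mathbf 1\{|u|\le B\}$. Let $\Xi=\mathbb E_R\bar u\bar u^\top$ and $b=\mathbb E_F\bar u$. Then $|\Xi\theta-b|\le B\delta'$.

Estimate $\Xi$ by sampling and $b$ by queries, each within $\delta'$ in norm. Minimize $|\hat\Xi\hat\theta-\hat b|$ over $|\hat\theta|\le\Gamma$. The difference $\Delta=\hat\theta-\theta$ satisfies $|\Xi\Delta|\lesssim B\delta'$. Therefore
$$\|\langle\Delta,\varphi\rangle\|_1\le\sqrt{\Delta^\top\Xi\Delta}+|\Delta|\,\mathbb E_R|u|^2/B\le O(\sqrt{\Gamma B\delta'})+\delta/4.$$
This proves the claim when the constant in $\delta'$ is large enough. ∎

## C Missing proofs from Section 3.1

*Proof of Proposition 3.2.* Set $\delta=\frac w{8D}(\frac w{8DA})^3$. We show by induction that $\|\hat F_i-F_i\|_1\le\delta$. Fix a component $G=G_c$, with coordinate laws $G^{(j)}$.

*The list is good.* Taking positive parts does not increase error. Each $q_j$ therefore has mean $\ell_1$ error at most $2\delta$ under $F_{j-1}$. The law $q$ obtained by chaining them satisfies $\|q-F_{i-1}\|_1\le2D\delta$. The smoothed law satisfies $\tilde q\ge q/2$ on every prefix.

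For $y\sim\tilde q$, define
$$\ell_t=\frac{G(y_{\le t})}{\tilde q(y_{\le t})},\qquad Z_t=\prod_{j\le t}\sum_{s\in\mathcal A}\frac{G^{(j)}(s)^4}{\rho_j(s)^3}\ge1.$$
Then $\ell_t^4/Z_t$ is a martingale of mean one. Stop it when $\ell_t$ first exceeds $4/w$, and let $E$ be the event that this happens by time $i-1$.

At such a prefix, $F\ge wG>2q$. Hence $G(E)\le4D\delta/w$. At the stopping time, $\ell\le8DA/w$. It follows that
$$\mathbb E_{\tilde q}[\ell^4;E]=\mathbb E_G[\ell^3;E]\le(8DA/w)^3\cdot4D\delta/w=1/2.$$
Optional stopping now gives $\mathbb E[1/Z_{i-1}]\ge(w/4)^4/2$. So $Z_{i-1}\le4(4/w)^4$ with probability at least $(w/4)^4/4$. The uniform last coordinate contributes a factor of at most $A^3$. By the choice of $L$, the list is good except with probability $\eta_0/D$.

*The features capture $G$.* Fix a reference that is good for $G$, and put $r_t=G(y_{\le t})/\rho(y_{\le t})$. The entries of $u_t$ are orthonormal in $L^2(\rho)$, as are those of $f_t$. The queried matrix is $\sum_cw_cb_cb_c^\top$, where $b_c=\mathbb E_{G_c}\bar u_t$. It is positive semidefinite of rank at most $K$, however the clipping affects other components.

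If this matrix is estimated within $\gamma$ in operator norm, then $|(I-UU^\top)b_c|^2\le2\gamma/w$. Since $\mathbb E_\rho|u_t|^2\le KA$, the inequalities of Hölder and Markov give
$$|b_c-\mathbb E_Gu_t|\le Z^{1/4}(KA)^{1/2}(KA/B^2)^{1/4}=:\xi.$$

Let $\epsilon_t$ be the $L^2(\rho)$ distance from $r_t$ to the span of $f_t$, divided by $\|r_t\|_2\ge1$. Because $r_t$ is a product, its relative distance to the span of $u_t$ is exactly $\epsilon_{t-1}$. Its coefficient vector in that span is $\mathbb E_Gu_t$. Thus
$$\epsilon_t\le\epsilon_{t-1}+\sqrt{2\gamma/w}+\xi.$$
Projecting $r_i$ gives an $\ell_1$ approximation to $G$ with error at most $Z^{1/4}D(\sqrt{2\gamma/w}+\xi)$, and with coefficient norm at most $Z^{1/4}$. Polynomial choices of $B$ and $1/\gamma$ make this error smaller than any prescribed inverse polynomial.

*The fit is accurate.* Apply Lemma B.3 with $R$ the average of the references, $J\le LK$ and $\Gamma=\max\{\sqrt L,Z^{1/4}\}$. Queries to $F_i$ are special cases of pair queries. Choose the preceding error below both $\delta'$ and $\delta_0$. This completes the induction. ∎

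## D Missing proofs from Section 3.2

### D.1 Proof of Lemma 3.3

*The algorithm is well defined.* Let $\zeta\in[1,2]$, so that $z\le1/2$. If $y\le\nu$, then $\nu-z(\nu+y)\ge0$.

Suppose $y>\nu$, and let $b=\beta(\nu+\zeta y)\le3\beta y$. The binomial series gives $(b)_j(3/4)^j/j!\le4^b$. So for $j\ge1$,
$$N(b;zM)(j)\le4^b(2M/3)^j,\qquad N(\beta\nu)(j)\ge e^{-\beta y}\beta\nu\,p^j/j.\tag{3}$$
Also $N(\beta\nu)(0)\ge e^{-\beta y}$. Since $j(2M/(3p))^j\le1$, we get $N(b;zM)\le\Lambda N(\beta\nu)$ pointwise. As $\lambda\le1/\Lambda<1$, the last draw in Algorithm 2 is from a probability distribution.

On $\Omega$ we have $|z|\le2$, $|\zeta|\le4$ and $|\lambda|\le\Lambda^{1/16}$.

*The case $1\le y\le\nu$.* The parameter in (2) is $\beta(a+u)$, where $u=(z-1)(a-\nu)$. We have
$$|a+u|-\mathrm{Re}(a+u)\le\min\{2|u|,\,|u|^2/(2a)\}\lesssim(\sqrt a-\sqrt\nu)^2.\tag{4}$$
Lemma B.1(2) gives the claim.

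*The case $y>\nu$.* Let $E$ be the bracketed measure in (2), and put $\ell(s)=-\log(1+zM(1-s))$. Then $E$ has total mass zero and generating function
$$\beta\int_\nu^a\ell(s)\,e^{\beta(b+\zeta y)\ell(s)}\,db.$$

Suppose first that $a>2\nu$, so that $Ma\lesssim g$. The coefficients of $\ell$ have $\ell_1$ norm at most $8M$, and this norm is submultiplicative. Hence $\|E\|_1\lesssim\beta ge^{C\beta(g+y)}$. The claim follows from $\|\mu_\zeta\|_1\le1+|\lambda|\|E\|_1$.

Suppose next that $a\le2\nu$. On $|s|=1/(8M)$ we have $|\ell|\le1$, so Cauchy's estimate gives
$$|E(j)|\le\beta|a-\nu|e^{6\beta y}(8M)^j.$$
Use this for $j\ge1$, and use $|E(0)|\le\sum_{j\ge1}|E(j)|$. Together with (3), $\nu<y$ and $M\le1/512$, this yields
$$\sum_j\frac{|E(j)|^2}{N(\beta\nu)(j)}\lesssim\beta e^{C\beta y}\frac{M(a-\nu)^2}{\nu}\lesssim\beta ge^{C\beta y}.$$
Apply the quadratic bound in (4) to each atom of $N(\beta\nu)+\lambda E$. The linear terms sum to zero, so $\|\mu_\zeta\|_1\le1+C|\lambda|^2\beta ge^{C\beta y}$. Substituting the bound on $|\lambda|$ finishes the proof. ∎

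### D.2 Proof of Lemma 3.4

Write $N_a=N(a)$ and $\Delta_a(y)=g(a,y/M)$. Take a grid of $b\in[0,\alpha]$ with spacing $d^{-1/2}$ in $\sqrt{Mb}$. It has polynomial size because $M\alpha\le m$. Let $b$ minimize $H(\rho,N_b)$ on the grid, and put
$$h=\min\{1,\,H(\rho,N_b)+d^{-1/2}\},\qquad\nu=b+h^2,\qquad T=(16/c_1)\log(1/h).$$
Call $y\ge1$ *ordinary* if $\Delta_\nu(y)\le T$, and *exceptional* otherwise. Set $\nu_\rho(y)=y/M$ for exceptional $y$, and $\nu_\rho(y)=\nu$ for all other $y$.

Fix $a$, and write $H=H(\rho,N_a)$ and $g=g(a,\nu)$. Lemma B.1(3) and the triangle inequality give
$$h^2\le\bar\nu,\qquad H(\rho,N_\nu)\le3h,\qquad h^2+\min\{1,g\}\lesssim H^2+1/d.\tag{5}$$
Let $c_2=c_1/100$, and take $\beta$ small compared with $c_2$.

*Ordinary counts.* If $y>\nu$, then $y\le2\Delta_\nu(y)$. Also $g\le2\Delta_a(y)+2\Delta_\nu(y)$ for every $y$. In both of its nontrivial cases, Lemma 3.3 therefore gives
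$$W^2-1\lesssim\sqrt\beta\,\min\{1,g\}\,\bar\nu^{-1/4}\,e^{2c_2\Delta_a+3c_2\Delta_\nu}.\tag{6}$$
Here powers of $g$ are absorbed into $e^{c_2g/2}$.

We have $\rho\le2N_\nu+2(\sqrt\rho-\sqrt{N_\nu})^2$ and $N_\nu(y\ge1)\le\bar\nu$. By Cauchy–Schwarz, Lemma B.1(4) and (5),
$$\sum_{y\text{ ordinary}}\rho(y)e^{6c_2\Delta_\nu(y)}\lesssim\sqrt{\bar\nu}+h^2e^{6c_2T}\le\sqrt{\bar\nu}+h\le2\sqrt{\bar\nu}.$$
Also $\mathbb E_{N_a}e^{4c_2\Delta_a}\lesssim1$. Applying Cauchy–Schwarz to (6) gives
$$\sum_{y\text{ ordinary}}\sqrt{\rho N_a}\,(W^2-1)\lesssim\sqrt\beta\,\min\{1,g\}.$$

*Exceptional counts.* The guess $y/M$ is at least $y$, so $W^2-1\lesssim\beta e^{c_2\Delta_a}$. These counts contribute at most
$$C\beta\big(\mathbb E_{N_a}[e^{2c_2\Delta_a};\,y\text{ exceptional}]\big)^{1/2}.$$
This is always $O(\beta)$. If $g\le1$, then every exceptional $y$ has $\Delta_a(y)>T/2-1$. Lemma B.1(4) then bounds the expectation by $Ce^{-c_1T/4}=Ch^4$. In either case the contribution is $O(\beta(h^2+\min\{1,g\}))$.

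Since $\sum\sqrt{\rho N_a}=1-H^2/2$, (5) bounds the full sum by
$$1-H^2/2+C\sqrt\beta\,(H^2+1/d).$$
Choose $\beta$ so that $C\sqrt\beta\le1/2$. ∎

### D.3 Proof of Theorem 3.5

All vectors in this proof are restricted to the first $i$ coordinates.

The given references approximate the laws with parameters $\beta a_v$, whereas $X$ has parameters $a_v$. Replace each reference by the law of the capped sum of $1/\beta$ independent draws from it. Call the resulting product distributions $\rho^1,\dots,\rho^L$. Let $\Pi_c$ be the capped law of $X$ in cluster $c$. By tensorization and data processing, for each $c$ some member $\rho^*$ satisfies
$$\mathbb E_{\rho^*}[(\Pi_c/\rho^*)^4]\le Z^{1/\beta}.\tag{7}$$

Consider first the unlimited record of (1). Let $E_0$ be the event that all coordinates of $X$ are below $m$. On $E_0$, the user does the following.

1. Select $l$ maximizing $\rho^l(X)$.
2. Obtain $Y$ by shrinking each $X_v$ by $\beta$.
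3. Obtain $Y'_\zeta$ by applying Algorithm 2 to each $X_v^+$, with guess $\nu_{\rho^l_v}(X_v)$.

Cap both outputs at $m$. For the pair query $\phi$, define
$$f(\zeta)=\mathbb E[\mathbf 1_{E_0}\,\phi(Y,Y'_\zeta)].$$
Given $c$ and $X$, the law of $Y'_\zeta$ before capping is a product of the measures (2). So $f$ extends analytically to $\Omega$. At zero, the capped product is $G_c$ for every $X$. Hence $f(0)$ is within $e^{-m/2}$ of the required answer.

To bound $f$, fix $c$ and let
$$W_l(X)=\prod_vW(a_v,\nu_{\rho^l_v}(X_v),X_v).$$
If $l$ is selected, then $(\rho^l(X)/\rho^*(X))^{1/4}\ge1$. Conditional on $c$, the modulus of the extension is therefore at most
$$\sum_l\mathbb E\big[\mathbf 1_{E_0}W_l\,(\rho^l/\rho^*)^{1/4}\big]\le\sum_l\Big(\mathbb E\big[\mathbf 1_{E_0}W_l^2\sqrt{\rho^l/\Pi_c}\big]\Big)^{1/2}\Big(\mathbb E\big[\mathbf 1_{E_0}\sqrt{\Pi_c/\rho^*}\big]\Big)^{1/2}.$$
By independence of the coordinates and Lemma 3.4, the first expectation on the right is at most $(1+1/d)^d\le e$. By (7), the second is at most $Z^{1/\beta}$. Thus
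$$\sup_\Omega|f|\le2LZ^{1/\beta}.$$

Apply Lemma B.2 with $J=O(\log(LZ/\gamma))$. The extrapolation error is at most $\gamma/3$, and the weights have total size $(LZ/\gamma)^{O(1)}$.

At each node, the experiment is an ordinary query if we return zero whenever $n_1+n_2\ge m$. This changes its mean by at most $e^{-m/2}$. The assumed lower bound on $m$ and the stated query accuracy make the total error at most $\gamma$. ∎

## E Missing proofs from Section 3.4

### E.1 Proof of Theorem 3.6

Let $S=2dm/(w\eta)$ and $\delta=\eta^2/(100d)$. We learn the law of a record within $\delta$ in $\ell_1$, with failure probability at most $\delta$. For $m=1$, querying the $d$ token probabilities suffices. Otherwise we consider two cases, separated by a large constant $C_1$ that depends only on $C_0$.

**Long records: $m\ge C_1\log S$.** Run Algorithm 1 with $D=d$ and $\mathcal A=\{0,\dots,m\}$, answering pair queries by Theorem 3.5.

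We next convert copies of $G_c$ into a whole record. A sum of $1/\beta$ draws from $N(\beta a)$ has law $N(a)$. Given $Y\sim N(a;M_1)$, add to it a draw from $N(Y)$ and an independent draw from $N(a)$. With $\sigma=1-s$, the sum has generating function
$$\Big(1+M_1\Big(1-\frac{s}{1+M\sigma}\Big)\Big)^{-a}(1+M\sigma)^{-a}=\big(1+(M_1+M+M_1M)\sigma\big)^{-a}.$$
Repeating this step and then thinning gives $N(a;m/\alpha)$. Since $m/\alpha\le2C_0$, the construction uses $k=O_{C_0}(1)$ original draws. Applied to every coordinate, it is a known Markov kernel $\mathcal T$. Capping its inputs changes its output by $O(ke^{-m/2})$ in $\ell_1$.

Conditioned on having total $m$, the law $\bigotimes_vN(a_v;m/\alpha)$ is the Dirichlet-multinomial law of a record's counts. The conditioning event has probability $\pi=N(\alpha;m/\alpha)(m)$ for every cluster. The total is Poisson with a gamma-distributed rate of mean $m$ and variance at most $2C_0m$. Chebyshev's inequality and Stirling's formula give $\pi=\Omega_{C_0}(m^{-1/2})$.

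Apply Lemma B.3 with $R$ the average of $\mathcal T\rho^{\otimes k}$ over the last list. Take as $\varphi$ the entries of
$$\pi^{-1}\,\mathbf 1\{\text{total}=m\}\;\mathcal T\big[(\rho f_D)^{\otimes k}\big].$$
Cap output counts at $m+1$ to make the space finite. The hypotheses of the lemma hold for the following reasons.

- There are at most $LK^k$ measures.
- Markov kernels do not increase $\sum\varphi^2/R$, so each measure has $\sum\varphi^2/R\le L/\pi^2$.
- Each $\rho f_D$ is a product of matrices, one per coordinate. Since $\mathcal T$ acts coordinatewise, the measures can be evaluated by multiplying matrices of dimension at most $K^k$.
- By Proposition 3.2, their span approximates the count law within $O_{C_0}((\delta_0+e^{-m/2})/\pi)$, with coefficient norm at most $Z^{k/4}$.

All required accuracies are inverse polynomials in $S$, with degree depending only on $C_0$. Fix them first. Then choose $C_1$ large enough for Theorem 3.5 and for the last error bound. Dividing the fitted count law by multinomial coefficients gives a fit to the sequence law with the same error.

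**Short records: $m<C_1\log S$.** Given $c$ and $x_{<j}$, the token $x_j$ has law $(\alpha P_c+\sum_{i<j}\delta_{x_i})/(\alpha+j-1)$. The signed measure
$$U_j=\frac{(\alpha+j-1)\delta_{x_j}-\sum_{i<j}\delta_{x_i}}{\alpha}$$
therefore has conditional mean $P_c$, and its norm is at most $1+2C_0$. By iterated conditioning, $\mathbb E[\bigotimes_jU_j\mid c]=P_c^{\otimes m}$.

Sampling from the normalized measures $|U_j|$ and reweighting answers any query to $\sum_cw_cP_c^{\otimes m}$. The loss in accuracy is a factor of at most $(1+2C_0)^m=\mathrm{poly}(S)$. In particular, we can run Algorithm 1 with $G_c=P_c^{\otimes\lfloor m/2\rfloor}$.

Three copies of $G_c$ supply $m$ independent tokens. Let $\mathcal T$ keep token $j$ with probability $\alpha/(\alpha+j-1)$, and otherwise copy a uniformly chosen earlier output. Its output has the law of a record. Apply Lemma B.3 to $\mathcal T[(\rho f_D)^{\otimes3}]$ as above, with no conditioning on the total. These measures can be evaluated by summing over the $2^m=\mathrm{poly}(S)$ sets of kept positions. Each required marginal is again a matrix product.

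**From the fit to an estimate.** Section 3.3 answers all the queries with the stated number of users, which proves part 1.

Let $q(\cdot\mid x_{<m})$ be the conditional of the positive part of the fit, as in Algorithm 1, and let $q^*=Q^{\rm Bayes}$. The fit is independent of the user's record. Including the failure event, $\mathbb E\|q-q^*\|_1\le4\delta$.

Output $\tilde Q=(1-\xi)q+\xi/d$, where $\xi=\eta/8$. Comparing with the same smoothing of $q^*$ gives
$$\mathrm{KL}(q^*\|\tilde Q)\le2\xi+(d/\xi)\|q-q^*\|_1.$$
Since $q^*$ is the conditional mean of $Q$,
$$\mathcal R(\tilde Q)-\mathcal R(q^*)=\mathbb E\,\mathrm{KL}(q^*\|\tilde Q)\le\eta.\qquad∎$$

### E.2 Proof of Corollary 3.7

Let $T=\min\{m,\lceil\alpha\rceil\}$. For each $0\le t<T$, apply Theorem 3.6 with $C_0=1$ to the first $t+1$ tokens, using disjoint batches for different $t$. This gives a predictor $q_t$ based on $x_{\le t}$.

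Put $o_t=\mathbb E[Q\mid c,x_{\le t}]$ and $I_t=I(c;x_{t+1}\mid x_{\le t})$. Then
$$\mathbb E\,\mathrm{KL}(o_t\|q_t)\le I_t+\eta,\qquad\sum_tI_t\le\log K.$$
Output
$$\tilde Q=\frac1T\sum_{t<T}\frac{(\alpha+t)q_t+\sum_{j=t+1}^m\delta_{x_j}}{\alpha+m}.$$
Replacing $q_t$ by $o_t$ turns each fraction into $Q^{\rm ctr}$. By joint convexity, as in [1, Theorem 4.2],
$$\mathcal R(\tilde Q)-\mathcal R(Q^{\rm ctr})=\mathbb E\,\mathrm{KL}(Q^{\rm ctr}\|\tilde Q)\le\frac{\alpha+T-1}{\alpha+m}\cdot\frac{\log K}{T}+\eta.$$
If $T=m$, the first term is at most $\log K/m$. Otherwise $T-1<\alpha\le T$, and it is at most $2\log K/m$. ∎
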